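\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\kl}{\underline{k}}
\newcommand{\ku}{\bar{k}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\proofof}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}\ }

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf A Short Proof That the Thresholded Graphical Lasso Adjusts for Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
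When only part of a Gaussian system is observed, the hidden variables obscure the graph of the observed ones. The main theorem of \citet{wang2021} states that, if this effect is small, hard thresholding of the graphical Lasso recovers the signed graph with no irrepresentability condition. We give a short, self-contained proof with explicit constants. The estimator splits along the connected components of the true graph, and on each component the identity $S^{-1}-\Theta^{-1}=S^{-1}(\Theta-S)\Theta^{-1}$ turns the optimality condition into a linear inequality for the error. No expansion of the log-determinant and no localization argument is needed. The proof also closes a gap in the original argument, and it shows that the total number of edges can be replaced by the largest number of edges in one component.
\end{abstract}

\section{Introduction}

Gaussian graphical models are often fitted to a small observed part of a large system, as happens when functional connectivity is estimated from neural recordings. The precision matrix of the observed variables then has the form $S^*-L^*$, where the sparse matrix $S^*$ carries the graph of interest and $L^*$ is the effect of the latent variables. \citet{wang2021} proposed to estimate this graph by running the ordinary graphical Lasso and deleting its small entries. Their main result, Theorem~3, is the sign consistency of this procedure, and their Theorem~1 is the case $L^*=0$. In this paper, we prove both by elementary matrix algebra and a chi-squared tail bound. Our numbering and comments refer to the arXiv version of April 2021; we have not examined the proofs in the later journal version.

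\subsection{Related Work}

Given a $p\times p$ sample covariance matrix $\hS$ and $\lambda>0$, the graphical Lasso \citep{yuan2007,banerjee2008,friedman2008} is
\begin{equation}\label{eq:glasso}
\hT^\lambda=\argmin_{\Theta\succ0}\Big\{\tr(\hS\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|\Big\}.
\end{equation}
\citet{ravikumar2011} proved that it selects the true graph under an irrepresentability condition. Assuming bounded eigenvalues instead, \citet{rothman2008} obtained the Frobenius rate $\sqrt{(p+s)\log p/n}$ for $n$ samples and $s$ edges. They removed the term $p$ for a different estimator, built from the sample correlation matrix. The bounds of \citet[Theorems 1 and 2]{jankova2018} show the same distinction, and \citet{rigollet2023} give an expository treatment.

For latent variables, \citet{chandrasekaran2012} estimated $S^*$ and $L^*$ jointly, and \citet{ren2012} thresholded the CLIME estimator. \citet{wang2021} adapted the proof of \citet{rothman2008} and then passed from an $\ell_2$ bound to signs by thresholding, as \citet{meinshausen2009} had done in regression. \citet{peng2026} use the same last step for a sparse plus low-rank estimator.

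Our proof borrows three known ideas. First, \citet{witten2011} and \citet{mazumder2012} showed that \eqref{eq:glasso} splits into blocks when the sample covariances between blocks are at most $\lambda$ in absolute value. \citet{tan2015} used this block structure to study selection consistency under irrepresentability. Second, pairing the optimality condition with the estimation error is a standard device; see \citet{loh2015} and \citet{sun2017}. Third, the lower bound \eqref{eq:lower} below is a version, for $-\log\det$, of the gradient inequality for self-concordant functions \citep[Section 4.1]{nesterov2004}. We prove what we need of each in a few lines.

\subsection{Contribution}

The theorem rests on an off-diagonal error bound of order $\sqrt{s\log p/n}$ for the estimator \eqref{eq:glasso} itself, with no term in $p$. We observe that the diagonal needs no separate analysis. The estimator splits along the components of the \emph{true} graph, isolated vertices drop out, and every other component satisfies $p\le s$. On such a component, it is enough to bound one trace from above and from below. The signal strength assumption already implies the only sample size condition that this calculation uses.

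\section{Thresholded Graphical Lasso}\label{sec:det}

For $\tau\ge0$, the thresholded estimator has entries
\[
\widetilde\Theta^{\lambda,\tau}_{ij}=\hT^\lambda_{ij}\,\mathbf 1\{|\hT^\lambda_{ij}|>\tau\}.
\]
For a symmetric matrix $M$, we write $\varphi_{\min}(M)$ and $\varphi_{\max}(M)$ for its extreme eigenvalues, $\|M\|_\infty=\max_{i,j}|M_{ij}|$, and $M_\off$ for $M$ with its diagonal set to zero. The graph of $S^*\succ0$ has edge set $E=\{(i,j):i\ne j,\ S^*_{ij}\ne0\}$. As in \citet{wang2021}, $s=|E|$ counts ordered pairs.

Throughout, $\hS$ is positive semidefinite with positive diagonal, as a Gaussian sample covariance matrix is almost surely. Then \eqref{eq:glasso} has a unique solution (Section~\ref{app:det}). The following deterministic bound is the main step.

\begin{proposition}\label{prop:det}
Suppose that $\varphi_{\max}(S^*)\le1/\kl$, that $\|\hS-(S^*)^{-1}\|_\infty\le\lambda$, and that $6\lambda\sqrt s\le\kl$. Then
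\[
\big\|\hT^\lambda_\off-S^*_\off\big\|_F\le\frac{6\lambda\sqrt s}{\kl^2}.
\]
\end{proposition}

The proposition does not distinguish sampling error from bias in $\hS$, so it applies equally with and without latent variables. The proofs of this and the later statements are in the Supplementary Materials below.

\section{Thresholded Graphical Lasso with Latent Variables}\label{sec:lv}

\subsection{Sign Consistency}

Let $p\ge2$ and $\hS=n^{-1}\sum_{m=1}^nX_mX_m^T$. The following conditions are those of Theorem~3 of \citet{wang2021}.

\begin{assumption}\label{a:gauss}
The observations $X_1,\dots,X_n$ are independent with law $\mathcal N(0,\Sigma^*)$, and $\Sigma^*=(S^*-L^*)^{-1}$.
\end{assumption}
\begin{assumption}\label{a:eig}
The eigenvalues of $(S^*)^{-1}$ lie in $[\kl,\ku]$, where $\kl>0$.
\end{assumption}
\begin{assumption}\label{a:latent}
For some constant $c_0$, $\|\Sigma^*-(S^*)^{-1}\|_\infty\le c_0\sqrt{\log p/n}$.
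\end{assumption}
\begin{assumption}\label{a:signal}
The weakest edge satisfies $\theta_{\min}:=\min_{(i,j)\in E}|S^*_{ij}|>c_1\sqrt{s\log p/n}$.
\end{assumption}

Assumption~\ref{a:signal} presupposes that there is an edge; the empty graph is treated in Section~\ref{sec:ext}. We take
\begin{equation}\label{eq:lambda}
\lambda=A\sqrt{\frac{\log p}{n}},\qquad A\ge\max\{2c_0,\,24\ku\}.
\end{equation}
This makes explicit the convention $\lambda\asymp\sqrt{\log p/n}$ of \citet{rothman2008} and \citet{wang2021}, whose proofs also take the constant to be sufficiently large.

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{a:gauss}--\ref{a:latent} and \eqref{eq:lambda}, if $\lambda\le\ku$, then
\[
\mathbb P\big(\|\hS-(S^*)^{-1}\|_\infty\le\lambda\big)\ge1-2\exp\Big(-\frac{n\lambda^2}{256\,\ku^2}\Big).
\]
\end{lemma}

Together, Proposition~\ref{prop:det} and Lemma~\ref{lem:noise} give the main theorem.

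\begin{theorem}[Theorem 3 of \citealp{wang2021}, with explicit constants]\label{thm:main}
Choose $\lambda$ as in \eqref{eq:lambda} and any $c_2\ge6A/\kl^2$, and put $\tau=c_2\sqrt{s\log p/n}$. Suppose that Assumptions~\ref{a:gauss}--\ref{a:signal} hold with $c_1>2c_2$. Then, with probability at least $1-b_1\exp(-b_2n\lambda^2)$, where $b_1=2$ and $b_2=1/(256\,\ku^2)$,
\[
\big\|\hT^\lambda_\off-S^*_\off\big\|_F\le\tau
\qquad\text{and}\qquad
\sign(\widetilde\Theta^{\lambda,\tau}_{ij})=\sign(S^*_{ij})\quad\text{for all }i\ne j.
\]
This probability is at least $1-2p^{-2}$, and so tends to one as $p\to\infty$.
\end{theorem}

As in the original statement, $c_2$ is the constant of the off-diagonal Frobenius bound, $b_1$ and $b_2$ depend only on $\ku$, and no further relation between $n$, $p$ and $s$ is assumed. Taking $L^*=0$ and $c_0=0$ gives Theorem~1 of \citet{wang2021}.

\subsection{Comparison to Earlier Proofs}

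The argument of \citet{wang2021}, like that of \citet{rothman2008}, expands $\log\det$ to second order with an integral remainder and bounds the spectrum of a Kronecker product along a segment. It then tracks the diagonal and off-diagonal errors at two different radii and uses convexity to localize the minimizer. It assumes along the way that $(p+s)\log p/n\to0$. Other analyses localize by introducing an intermediate point \citep{sun2017}, or by treating small and large errors separately \citep{loh2015,rigollet2023}. Our proof has none of these steps, because \eqref{eq:lower} comes from an exact identity and holds for errors of every size. It also allows $p$ to be much larger than $n$.

The passage from $p+s$ to $s$ needs a new argument in any case. The proof of Proposition~1 of \citet{wang2021} shows that a convex function $G$ with $G(0)=0$ is positive where the diagonal and off-diagonal norms \emph{both} equal their prescribed radii. It concludes that the minimizer lies within both radii. However, that set is only part of the boundary of the region in question. For example, $G(u,v)=4u^2+v^2-4v$ is positive when $|u|=|v|=1$ but is minimized at $(0,2)$. Proposition~\ref{prop:det} supplies the missing bound whenever $6\lambda\sqrt s\le\kl$, which includes every case needed for their Theorems~1 and~3.

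\subsection{Extensions: Small Components, the Empty Graph and Centering}\label{sec:ext}

Since the proof works on one component at a time, it gives more than was claimed. Let $s_\circ\le s$ be the largest number of elements of $E$ within one connected component.

\begin{corollary}\label{cor:comp}
The sign recovery statement of Theorem~\ref{thm:main} remains true when $s$ is replaced by $s_\circ$ in both Assumption~\ref{a:signal} and the threshold $\tau$.
\end{corollary}

If the components have bounded size, edges of strength a sufficiently large multiple of $\sqrt{\log p/n}$ are therefore recovered, even when $s$ is of order $p$.

Section~\ref{app:ext} also settles three points about the formulation. Theorem~\ref{thm:main} holds for the empty graph as soon as $\lambda\le\ku$. Some lower bound on $A$ is necessary already in that case. Finally, the theorem holds for the centered sample covariance matrix with $b_1=3$.

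\section{Conclusion}

Sign consistency of the thresholded graphical Lasso follows from its optimality condition, used once to separate the components of the graph and once to bound the error on each. The distribution of the data and the latent variables enter only through the event $\|\hS-(S^*)^{-1}\|_\infty\le\lambda$. The same proof therefore applies in any model in which this event has high probability.

\appendix
\bigskip
\begin{center}
{\bf\Large Supplementary Materials}
\end{center}

\section{Thresholded Graphical Lasso}\label{app:det}

We first recall why the estimator is well defined. For small $\varepsilon>0$, the objective in \eqref{eq:glasso} is at least $\tr(M\Theta)-\log\det\Theta$, where $M=(1-\varepsilon)\hS+\varepsilon\operatorname{diag}(\hS)\succ0$. It thus tends to infinity when an eigenvalue of $\Theta$ tends to $0$ or $\infty$. Being strictly convex, it has a unique minimizer. By the subgradient condition, $\hT\succ0$ is that minimizer if and only if there is a symmetric $Z$ with zero diagonal such that
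\begin{equation}\label{eq:kkt}
\hT^{-1}=\hS+\lambda Z,\qquad \|Z\|_\infty\le1,\qquad Z_{ij}\hT_{ij}=|\hT_{ij}|\quad(i\ne j).
\end{equation}

\proofof{Proposition~\ref{prop:det}}
Write $S=S^*$ and $\hT=\hT^\lambda$.

\smallskip
\emph{Step 1: reduction to $p\le s$.}
Both $S$ and $S^{-1}$ are block diagonal along the connected components of the graph. Hence $|\hS_{ij}|\le\lambda$ when $i$ and $j$ lie in different components. Solve \eqref{eq:glasso} on each component separately. The resulting block diagonal matrix satisfies \eqref{eq:kkt}, with $Z_{ij}=-\hS_{ij}/\lambda$ between components, so it equals $\hT$.

Each block inherits the hypotheses, and both $\|\hT_\off-S_\off\|_F^2$ and $s$ are sums over the blocks. An isolated vertex contributes zero to both. We may thus assume that the graph is connected with at least two vertices. Every row of $S$ then has a nonzero off-diagonal entry, so $p\le s$.

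\smallskip
\emph{Step 2: two bounds on one trace.}
Put $\Delta=\hT-S$, $x=\|\Delta\|_F$ and $D=S^{-1}-\hT^{-1}$. We may assume that $x>0$. By \eqref{eq:kkt}, $D=(S^{-1}-\hS)-\lambda Z$, so $\|D\|_\infty\le2\lambda$. Wherever $S_{ij}=0$, we have $i\ne j$ and
\[
D_{ij}\Delta_{ij}=(S^{-1}-\hS)_{ij}\hT_{ij}-\lambda|\hT_{ij}|\le0.
\]
There are $p+s\le2s$ other entries, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
\tr(D\Delta)=\sum_{i,j}D_{ij}\Delta_{ij}\le2\lambda\sqrt{2s}\,x\le3\lambda\sqrt s\,x.
\end{equation}
On the other hand, $D=S^{-1}\Delta\hT^{-1}$ and $\varphi_{\max}(\hT)\le1/\kl+x$, so
\begin{equation}\label{eq:lower}
\tr(D\Delta)=\big\|S^{-1/2}\Delta\hT^{-1/2}\big\|_F^2
\ge\frac{x^2}{\varphi_{\max}(S)\,\varphi_{\max}(\hT)}
\ge\frac{\kl^2x^2}{1+\kl x}.
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} and using $3\lambda\sqrt s\le\kl/2$, we obtain
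\[
\kl^2x\le3\lambda\sqrt s\,(1+\kl x)\le3\lambda\sqrt s+\tfrac12\kl^2x.
\]
Therefore $\|\Delta_\off\|_F\le x\le6\lambda\sqrt s/\kl^2$. \hfill$\blacksquare$

\section{Thresholded Graphical Lasso with Latent Variables}\label{app:lv}

The only probabilistic result we quote is the chi-squared Chernoff bound \citep[Example 2.11]{wainwright2019}: if $Y\sim\chi^2_n$ and $0<t<1$, then
\begin{equation}\label{eq:chi}
\mathbb P(|Y/n-1|>t)\le2e^{-nt^2/8}.
\end{equation}
We apply it by the usual polarization argument, as in \citet{ravikumar2011}.

\proofof{Lemma~\ref{lem:noise}}
Assumption~\ref{a:latent} and \eqref{eq:lambda} give $\|\Sigma^*-(S^*)^{-1}\|_\infty\le\lambda/2$. In particular, $\Sigma^*_{ii}\le\ku+\lambda/2\le2\ku$. It remains to show that $W=\hS-\Sigma^*$ satisfies $\|W\|_\infty\le\lambda/2$ with the stated probability.

Let $t=\lambda/(4\ku)<1$. For fixed $u\ne0$, we have $n\,u^T\hS u/u^T\Sigma^*u\sim\chi^2_n$. There are $p^2$ nonzero vectors $u=e_i\pm e_j$ with $i\le j$. By \eqref{eq:chi}, they all satisfy $|u^TWu|\le t\,u^T\Sigma^*u$, except with probability at most $2p^2e^{-nt^2/8}$. When they do,
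\[
4|W_{ij}|=\big|(e_i+e_j)^TW(e_i+e_j)-(e_i-e_j)^TW(e_i-e_j)\big|
\le2t(\Sigma^*_{ii}+\Sigma^*_{jj})\le2\lambda.
\]
Finally, $A\ge24\ku$ gives $nt^2/16\ge2\log p$. The exceptional probability is thus at most $2e^{-nt^2/16}=2\exp\{-n\lambda^2/(256\,\ku^2)\}$, which is at most $2p^{-2}$. \hfill$\blacksquare$

\proofof{Theorem~\ref{thm:main}}
No entry of a positive definite matrix exceeds its largest eigenvalue in absolute value. The conditions on $c_1$ and $c_2$ therefore give
\[
\frac{12\lambda\sqrt s}{\kl^2}\le2\tau<\theta_{\min}\le\frac1{\kl}.
\]
Hence $6\lambda\sqrt s\le\kl$, and also $\lambda\le\ku$ because $s\ge1$. By Lemma~\ref{lem:noise} and Proposition~\ref{prop:det}, we have $\|\hT^\lambda_\off-S^*_\off\|_F\le\tau$ with the stated probability.

On this event, let $i\ne j$. If $S^*_{ij}=0$, then $|\hT^\lambda_{ij}|\le\tau$ and the entry is deleted. Otherwise $\sign(S^*_{ij})\,\hT^\lambda_{ij}\ge\theta_{\min}-\tau>\tau$, so the entry is kept and has the correct sign. \hfill$\blacksquare$

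\section{Extensions}\label{app:ext}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\proofof{Corollary~\ref{cor:comp}}
As in the proof of Theorem~\ref{thm:main}, the signal condition gives $6\lambda\sqrt{s_\circ}\le\kl$ and $\lambda\le\ku$. On the event of Lemma~\ref{lem:noise}, Step~1 above shows that $\hT^\lambda$ is the direct sum of the solutions on the components. Applying Proposition~\ref{prop:det} to each component gives $|\hT^\lambda_{ij}-S^*_{ij}|\le6\lambda\sqrt{s_\circ}/\kl^2\le\tau$ for all $i\ne j$. The thresholding step is unchanged. \hfill$\blacksquare$

\medskip\noindent\textbf{The empty graph.}
If $s=0$, then $\tau=0$ and the condition $6\lambda\sqrt s\le\kl$ is automatic. Provided $\lambda\le\ku$, Lemma~\ref{lem:noise} and Proposition~\ref{prop:det} show that $\hT^\lambda$ is diagonal with the probability stated in Theorem~\ref{thm:main}. For bounded $A$, the proviso holds eventually when $\log p/n\to0$, which the original proof also assumes.

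\medskip\noindent\textbf{The constant in $\lambda$.}
Take $S^*=I$ and $L^*=0$. Sign recovery then means that $\hT^\lambda$ is diagonal, which by \eqref{eq:kkt} requires $\max_{j\ge2}|\hS_{1j}|\le\lambda$. Given the first coordinates of the observations, these $p-1$ entries are independent $\mathcal N(0,\hS_{11}/n)$ variables. Their largest absolute value is therefore $(1+o_P(1))\sqrt{2\log p/n}$ as $n,p\to\infty$. For any fixed $A<\sqrt2$, recovery fails with probability tending to one.

\medskip\noindent\textbf{Centering.}
Let $n\ge2$ and $\hS=n^{-1}\sum_m(X_m-\bar X)(X_m-\bar X)^T$. The quadratic forms in Lemma~\ref{lem:noise} now give $Y\sim\chi^2_{n-1}$. For $|h|\le1/4$, the inequality $e^{-h}(1-2h)^{-1/2}\le e^{2h^2}$ yields $\mathbb E\,e^{h(Y-n)}\le e^{1/4+2nh^2}$. Markov's inequality with $h=\pm t/4$ then gives \eqref{eq:chi} with $2e^{1/4}<3$ in place of $2$. The rest of the proof is unchanged, so the conclusions hold with $b_1=3$, and hence with probability at least $1-3p^{-2}$.

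\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2008)]{banerjee2008}
O.~Banerjee, L.~El~Ghaoui, and A.~d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{Journal of Machine Learning Research}, 9:485--516, 2008.

\bibitem[Chandrasekaran et~al.(2012)]{chandrasekaran2012}
V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Latent variable graphical model selection via convex optimization. \emph{Annals of Statistics}, 40:1935--1967, 2012.

\bibitem[Friedman et~al.(2008)]{friedman2008}
J.~Friedman, T.~Hastie, and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9:432--441, 2008.

\bibitem[Jankov\'a and van~de Geer(2018)]{jankova2018}
J.~Jankov\'a and S.~van~de Geer. Inference in high-dimensional graphical models. arXiv:1801.08512, 2018.

\bibitem[Loh and Wainwright(2015)]{loh2015}
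P.-L. Loh and M.~J. Wainwright. Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima. \emph{Journal of Machine Learning Research}, 16:559--616, 2015.

\bibitem[Mazumder and Hastie(2012)]{mazumder2012}
R.~Mazumder and T.~Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{Journal of Machine Learning Research}, 13:781--794, 2012.

\bibitem[Meinshausen and Yu(2009)]{meinshausen2009}
N.~Meinshausen and B.~Yu. Lasso-type recovery of sparse representations for high-dimensional data. \emph{Annals of Statistics}, 37:246--270, 2009.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Peng and Shen(2026)]{peng2026}
C.~Peng and X.~Shen. Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010, 2026.

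\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics}, 5:935--980, 2011.

\bibitem[Ren and Zhou(2012)]{ren2012}
Z.~Ren and H.~H. Zhou. Discussion: Latent variable graphical model selection via convex optimization. \emph{Annals of Statistics}, 40:1989--1996, 2012.

\bibitem[Rigollet and H\"utter(2023)]{rigollet2023}
P.~Rigollet and J.-C. H\"utter. High-dimensional statistics. arXiv:2310.19244, 2023.

\bibitem[Rothman et~al.(2008)]{rothman2008}
A.~J. Rothman, P.~J. Bickel, E.~Levina, and J.~Zhu. Sparse permutation invariant covariance estimation. \emph{Electronic Journal of Statistics}, 2:494--515, 2008.

\bibitem[Sun et~al.(2017)]{sun2017}
Q.~Sun, K.~M. Tan, H.~Liu, and T.~Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158, 2017.

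\bibitem[Tan et~al.(2015)]{tan2015}
K.~M. Tan, D.~Witten, and A.~Shojaie. The cluster graphical lasso for improved estimation of Gaussian graphical models. \emph{Computational Statistics \& Data Analysis}, 85:23--36, 2015.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Wang and Allen(2021)]{wang2021}
M.~Wang and G.~I. Allen. Thresholded graphical lasso adjusts for latent variables: Application to functional neural connectivity. arXiv:2104.06389, 2021. Journal version: \emph{Biometrika}, 110:681--697, 2023.

\bibitem[Witten et~al.(2011)]{witten2011}
D.~M. Witten, J.~H. Friedman, and N.~Simon. New insights and faster computations for the graphical lasso. \emph{Journal of Computational and Graphical Statistics}, 20:892--900, 2011.

\bibitem[Yuan and Lin(2007)]{yuan2007}
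M.~Yuan and Y.~Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika}, 94:19--35, 2007.

\end{thebibliography}

\end{document}
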